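\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\done}{\hfill$\Box$\par\medskip}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\section*{A Short Proof, with a Correction, of the Limit Theorem for the Principal Component Estimator of a Conditional Copula}
\end{center}

\noindent\textbf{Abstract.} Djaloud and Seck (2024) estimate a conditional copula through a Karhunen-Lo\`eve expansion and state that the normalized error has a Gaussian limit. We derive this limit from one identity for the empirical eigenfunctions and one application of the central limit theorem. The argument shows that the original statement needs two repairs: its covariance omits cross terms, and the estimated margins must be more than consistent. An explicit example proves that both repairs are needed.\\

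\noindent\textbf{Keywords.} conditional copula; partial copula; functional principal components; influence function; weak convergence.

\subsection*{1. Introduction}

Let $(Y_1,Y_2)$ be a random pair and $X$ a real covariate. Suppose that the conditional distribution functions $F_{jx}(y)=\mathbb{P}(Y_j\le y\mid X=x)$, $j=1,2$, are continuous, and put $\varepsilon_j=F_{jX}(Y_j)$. The conditional copula \cite{patton} and the partial copula are
\[
C_x(u,v)=\mathbb{P}(\varepsilon_1\le u,\varepsilon_2\le v\mid X=x),\qquad
\bar C(u,v)=\mathbb{P}(\varepsilon_1\le u,\varepsilon_2\le v).
\]

Kernel estimators of $C_x$ were proposed in \cite{gvo}, and their weak convergence was proved in \cite{vog}. The estimation of $\bar C$ with estimated margins is studied in \cite{gov} and, when $C_x$ does not depend on $x$, in \cite{ps}.

Djaloud and Seck \cite{ds} build an estimator $\hat C_x$ from the leading principal components of the random function $C_X$. Their main result, Theorem 4.1, asserts that
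\[
\sqrt n\,(\hat C_x-C_x)\stackrel{d}{\longrightarrow}\mathbb{G}+\mathbb{Z}_x\qquad\text{in }L^2([0,1]^2),
\]
where $\mathbb{G}$ and $\mathbb{Z}_x$ are Gaussian processes arising from the estimation of $\bar C$ and of the components. Their proof combines a limit theorem for random operators, quoted rates for the eigenfunctions, the linearization theorem of Kokoszka and Reimherr \cite{kr}, the convergence of the bivariate empirical process, and two independence claims.

In this paper we write the whole error as a single i.i.d.\ average plus a negligible term. The proof quotes only Weyl's inequality and the central limit theorem in a Hilbert space. In particular, the linearization of the eigenfunctions is proved here.

\emph{The statement printed in \cite{ds} is false, and what we prove is its corrected form.} There are two changes. First, the two independence claims fail in general, so the covariance has further terms. Second, \cite{ds} asks only that the estimated margins be consistent, and infers that estimating them has a negligible effect (relation (22) there). This does not follow, and the error need not even be of order $n^{-1/2}$. We assume instead a condition, (H.3) below, which is weaker than that relation. Nothing else is added to the assumptions of \cite{ds}.

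The method has classical sources. Linearizing an eigenvector with the reduced resolvent is standard perturbation theory; see \cite{kato} and \cite[Chapter 5]{he}. The resulting limit law for functional principal components goes back to Dauxois, Pousse and Romain \cite{dpr}. It was extended to dependent data in \cite{kr}, and Holzmann and Wilk \cite{hw} recently treated the uniform norm. Our contribution is the short route to the theorem, its correct covariance, and the analysis of its hypotheses.

Section 2 fixes the notation, Section 3 recalls the estimator, and Section 4 contains the whole proof. The Appendix, on which that proof does not depend, treats ranks, the counterexamples, kernel weights and the uniform norm.

\subsection*{2. The conditional copula process and its components}

We write $L^2=L^2([0,1]^2)$, $\bu=(u,v)$, $\bv=(u',v')$ and $(f\otimes g)h=\langle g,h\rangle f$. Unless stated otherwise, $O_P$ and $o_P$ refer to the norm $\|\cdot\|_2$ for functions and to the operator norm $\|\cdot\|$ for operators.

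Let $D=C_X-\bar C$. Then $|D|\le1$, and $\E D=0$ by the tower property. The covariance operator $\Gamma=\E[D\otimes D]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ and orthonormal eigenfunctions $\varphi_j$. The Karhunen-Lo\`eve expansion reads
\[
D=\sum_j\xi_j\varphi_j,\qquad \xi_j=\alpha_j(X),\qquad \alpha_j(x)=\langle C_x-\bar C,\varphi_j\rangle .
\]
Fix $K\ge1$. As in \cite{ds}, we assume:

\medskip
(H.1) -- $\lambda_1>\lambda_2>\dots>\lambda_K>\lambda_{K+1}$.
\medskip

For $k\le K$, the operator $\lambda_kI-\Gamma$ then has a bounded inverse on $\varphi_k^\perp$. Call this inverse $R_k$ and extend it by zero on $\varphi_k$, so that
\begin{equation}\label{res}
R_k\varphi_k=0,\qquad R_k(\lambda_kI-\Gamma)f=f-\langle f,\varphi_k\rangle\varphi_k\quad(f\in L^2).
\end{equation}
For a fixed value $x$ of the covariate, define
\begin{equation}\label{tk}
t_k=R_k(D\otimes D)\varphi_k=\sum_{j\ne k}\frac{\xi_k\xi_j}{\lambda_k-\lambda_j}\,\varphi_j,
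\qquad \zeta=\sum_{k=1}^K\alpha_k(x)\,t_k .
\end{equation}
These random functions have bounded norms. They are centered, because $\E t_k=R_k\Gamma\varphi_k=0$.

We use two textbook facts (see, e.g., \cite{he}).

\smallskip
\emph{Weyl's inequality.} The $k$-th largest eigenvalues of two compact nonnegative self-adjoint operators $S$ and $T$ differ by at most $\|S-T\|$.

\smallskip
\emph{Central limit theorem.} If $V_1,V_2,\dots$ are i.i.d.\ centered elements of a separable Hilbert space and $\E\|V_1\|^2<\infty$, then $n^{-1/2}\sum_{i\le n}V_i$ converges in distribution to the centered Gaussian element with the covariance of $V_1$.

\subsection*{3. The principal component estimator}

Let $(Y_{1i},Y_{2i},X_i)$, $i=1,\dots,n$, be i.i.d.\ copies of $(Y_1,Y_2,X)$. An index $i$ marks a quantity computed from the $i$-th copy. Let $M_n$ be an estimator of $\bar C$ with values in $[0,1]$. Two choices appear in \cite{ds}. With known margins, it is the empirical distribution function $\bar C_n$ of the pairs $(\varepsilon_{1i},\varepsilon_{2i})$. Otherwise it is the empirical copula $\tilde{\bar C}_n$ of the pairs $(\hat F_{1X_i}(Y_{1i}),\hat F_{2X_i}(Y_{2i}))$, that is, their empirical distribution function composed with their marginal empirical quantile functions.

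Following \cite{ds}, we treat the functions $C_{X_i}$ as available and set
\[
\hat\Gamma=\frac1n\sum_{i=1}^n(C_{X_i}-M_n)\otimes(C_{X_i}-M_n).
\]
Let $\hat\lambda_k$ be its eigenvalues in decreasing order and $\hat\varphi_k$ its orthonormal eigenfunctions, with the usual choice of sign $\langle\hat\varphi_k,\varphi_k\rangle\ge0$. Given weights $w_{ni}(x)$, the estimator is
\begin{equation}\label{est}
\hat C_x=M_n+\sum_{k=1}^K\hat\alpha_k(x)\hat\varphi_k,\qquad
\hat\alpha_k(x)=\sum_{i=1}^nw_{ni}(x)\langle C_{X_i}-M_n,\hat\varphi_k\rangle .
\end{equation}
As in \cite[(15)]{ds}, $\tau_n$ denotes a sequence such that $\hat\alpha_k(x)-\alpha_k(x)=O_P(\tau_n)$ for $k\le K$. The remaining hypotheses are:

\medskip
(H.2) -- At the point $x$, $\;C_x=\bar C+\sum_{k=1}^K\alpha_k(x)\varphi_k$.

\medskip
(H.3) -- $M_n-\bar C=n^{-1}\sum_{i}\psi_i+o_P(n^{-1/2})$, where $\psi$ is a centered $L^2$-valued function of $(Y_1,Y_2,X)$ with $\E\|\psi\|_2^2<\infty$.
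\medskip

Hypothesis (H.2) is the model \cite[(7)]{ds}. Hypothesis (H.3) holds for $M_n=\bar C_n$, with
\[
\psi^0(u,v)=\mathbb{I}(\varepsilon_1\le u,\varepsilon_2\le v)-\bar C(u,v).
\]
It holds with the same $\psi^0$ whenever $\sqrt n\,\|M_n-\bar C_n\|_\infty=o_P(1)$, which is relation (22) of \cite{ds}. For $\tilde{\bar C}_n$ computed from the true margins it always holds, but with another function $\psi$ (Lemma A.1). For estimated margins it is a condition on the estimators $\hat F_{jx}$, which \cite{ds} leaves unspecified.

The moment conditions of \cite{ds} hold automatically since $|D|\le1$. The smoothness conditions on $\alpha_k$ and on the density of $X$ will not be needed.

\subsection*{4. Expansion and weak convergence of the estimator}

We first linearize the eigenfunctions. The theorem uses only the case $r_n=n^{-1/2}$.

\head{Lemma 4.1.} Assume (H.1) and $M_n-\bar C=O_P(r_n)$, where $n^{-1/2}\le r_n\le1$. Then, for $k\le K$,
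\[
\hat\varphi_k-\varphi_k=\frac1n\sum_{i=1}^nt_{ki}+O_P(r_n^2).
\]

\head{Proof.} Put $d=M_n-\bar C$, $\bar D_n=n^{-1}\sum_iD_i$ and $\Gamma_n=n^{-1}\sum_iD_i\otimes D_i$. By independence, the $L^2$ norm of $\bar D_n$ and the Hilbert-Schmidt norm of $\Gamma_n-\Gamma$ have mean square at most $1/n$. Hence
\begin{equation}\label{ops}
\Gamma_n-\Gamma=O_P(r_n),\qquad
\hat\Gamma-\Gamma_n=d\otimes d-d\otimes\bar D_n-\bar D_n\otimes d=O_P(r_n^2).
\end{equation}
By Weyl's inequality, $A=\hat\Gamma-\Gamma-(\hat\lambda_k-\lambda_k)I$ is therefore $O_P(r_n)$.

Let $e=\hat\varphi_k-\varphi_k$. The two eigenvalue equations give $(\lambda_kI-\Gamma)e=A\hat\varphi_k$, and $\|\varphi_k+e\|_2=1$ gives $\langle e,\varphi_k\rangle=-\frac12\|e\|_2^2$. So \eqref{res} yields the identity
\begin{equation}\label{key}
e=R_kA\hat\varphi_k-\tfrac12\|e\|_2^2\,\varphi_k .
\end{equation}
The choice of sign means that $\|e\|_2\le\sqrt2$. Thus $\|e\|_2\le\|R_kA\|+\|e\|_2/\sqrt2$, and $e=O_P(r_n)$. We put this back into \eqref{key}, and then use $R_k\varphi_k=0$ and \eqref{ops}:
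\[
e=R_kA\varphi_k+O_P(r_n^2)=R_k\hat\Gamma\varphi_k+O_P(r_n^2)=R_k\Gamma_n\varphi_k+O_P(r_n^2).
\]
By \eqref{tk}, $R_k\Gamma_n\varphi_k=n^{-1}\sum_it_{ki}$. \done

Subtracting (H.2) from \eqref{est} and applying the lemma, we obtain
\begin{equation}\label{exp}
\hat C_x-C_x=(M_n-\bar C)+\frac1n\sum_{i=1}^n\zeta_i+\sum_{k=1}^K\big(\hat\alpha_k(x)-\alpha_k(x)\big)\hat\varphi_k+O_P(r_n^2).
\end{equation}
In particular, $\hat C_x$ is consistent in $L^2$ as soon as $r_n$ and $\tau_n$ tend to zero. We can now state the limit theorem.

\head{Theorem 4.1.} Assume (H.1)--(H.3) and $\sqrt n\,\tau_n\to0$. Then, in $L^2$,
\[
\sqrt n\,(\hat C_x-C_x)\stackrel{d}{\longrightarrow}\mathbb{W}_x=\mathbb{G}+\mathbb{Z}_x,
\qquad \mathbb{Z}_x=\sum_{k=1}^K\alpha_k(x)T_k,
\]
where $(\mathbb{G},T_1,\dots,T_K)$ is centered Gaussian with the covariance of $(\psi,t_1,\dots,t_K)$. The covariance function of $\mathbb{W}_x$ is
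\[
\Sigma(\bu,\bv)=\E\big[(\psi+\zeta)(\bu)\,(\psi+\zeta)(\bv)\big].
\]
If $\psi=\psi^0$, then $\mathbb{G}$ is the Brownian bridge associated with $\bar C$, and $\Sigma=\Sigma_0+\Sigma_1$ with
\begin{align*}
\Sigma_0(\bu,\bv)&=\bar C(u\wedge u',v\wedge v')-\bar C(\bu)\bar C(\bv)\\
&\qquad+\sum_{k=1}^K\alpha_k^2(x)\sum_{j\ne k}\sum_{l\ne k}
\frac{\E[\xi_k^2\xi_j\xi_l]}{(\lambda_k-\lambda_j)(\lambda_k-\lambda_l)}\,\varphi_j(\bu)\varphi_l(\bv),\\
\Sigma_1(\bu,\bv)&=\sum_{\substack{k,m\le K\\ k\ne m}}\alpha_k(x)\alpha_m(x)\,\E[t_k(\bu)t_m(\bv)]
+\E\big[D(\bu)\zeta(\bv)+\zeta(\bu)D(\bv)\big].
\end{align*}
The series converge in $L^2([0,1]^4)$.

\head{Proof.} By (H.3) we may take $r_n=n^{-1/2}$ in \eqref{exp}. Since $\|\hat\varphi_k\|_2=1$ and $\sqrt n\,\tau_n\to0$,
\[
\sqrt n\,(\hat C_x-C_x)=\frac1{\sqrt n}\sum_{i=1}^n(\psi_i+\zeta_i)+o_P(1).
\]
The central limit theorem gives a centered Gaussian limit with covariance $\Sigma$, which is the law of $\mathbb{G}+\mathbb{Z}_x$.

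For $\psi=\psi^0$, expand the product in $\Sigma$ using \eqref{tk}. The terms $\psi^0(\bu)\psi^0(\bv)$ and $t_k(\bu)t_k(\bv)$ give $\Sigma_0$. The others give $\Sigma_1$, because $\zeta$ is a function of $X$ and $\E[\psi^0\mid X]=D$. \done

\head{Remark 4.1.} The processes $T_k$ are those of \cite{ds}, and $\Sigma_0$ is the covariance announced there. (The coefficient $\E[\xi_k^2\xi_j\xi_l]$ is $\langle\Lambda,\varphi_k\otimes\varphi_j\otimes\varphi_k\otimes\varphi_l\rangle$, where $\Lambda$ is the covariance of $D\otimes D$; the last index is misprinted as $j$ in \cite{ds}.) So for $\psi=\psi^0$ the announced formula is right exactly when $\Sigma_1=0$. This is the case, for instance, if $K=1$ and $D$ has the law of $-D$.

The last term of $\Sigma_1$ is lost in \cite{ds} by taking $(\varepsilon_1,\varepsilon_2)$ to be independent of $X$. Each coordinate is independent of $X$, but the pair is so only if $C_X=\bar C$ almost surely (see, e.g., \cite{ks}), which (H.1) excludes.

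\begin{center}
\section*{Appendix}
\end{center}

We first check (H.3) for the empirical copula. The representation is classical for smooth copulas \cite{frw}, and \cite{bsv} treats partial derivatives that are continuous almost everywhere. In $L^2$ no condition is needed, since a copula is Lipschitz and hence differentiable almost everywhere by Rademacher's theorem. We use Donsker's theorem \cite{vw}: $\mathbb{G}_n=\sqrt n(\bar C_n-\bar C)$ converges weakly in $\ell^\infty([0,1]^2)$ to a process with continuous paths.

\head{Lemma A.1.} If $\hat F_{jx}=F_{jx}$, then $M_n=\tilde{\bar C}_n$ satisfies (H.3) with
\[
\psi(u,v)=\psi^0(u,v)-\partial_1\bar C(u,v)\,\psi^0(u,1)-\partial_2\bar C(u,v)\,\psi^0(1,v).
\]

\head{Proof.} Let $q_n(\bu)=(q_{1n}(u),q_{2n}(v))$ be the pair of marginal empirical quantiles, with $q_{jn}(0)=0$. Almost surely there are no ties, so $|\bar C_n(q_{1n}(u),1)-u|\le1/n$. This means that
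\[
\sqrt n\,(q_{1n}(u)-u)=-\mathbb{G}_n(q_{1n}(u),1)+O(n^{-1/2}),
\]
and likewise for $q_{2n}$. Hence $z_n(\bu)=\sqrt n(q_n(\bu)-\bu)$ is uniformly $O_P(1)$. By the asymptotic equicontinuity of $\mathbb{G}_n$, we have, uniformly in $\bu$,
\begin{gather*}
z_n(\bu)=-\big(\mathbb{G}_n(u,1),\mathbb{G}_n(1,v)\big)+o_P(1),\\
\sqrt n\,(\tilde{\bar C}_n-\bar C)(\bu)=\mathbb{G}_n(\bu)+\sqrt n\,\big[\bar C(q_n(\bu))-\bar C(\bu)\big]+o_P(1).
\end{gather*}
For fixed $L$, take the supremum of
\[
\big|\sqrt n\,[\bar C(\bu+z/\sqrt n)-\bar C(\bu)]-\nabla\bar C(\bu)\cdot z\big|
\]
over $|z_1|+|z_2|\le L$ with $\bu+z/\sqrt n\in[0,1]^2$. For almost every $\bu$ it is at most $2L$ and tends to zero, so it tends to zero in $L^2$. Therefore $\sqrt n(\bar C\circ q_n-\bar C)=\nabla\bar C\cdot z_n+o_P(1)$ in $L^2$. \done

The next result shows that the printed theorem needs both repairs.

\head{Proposition A.1.} There are a model, a point $x$ and weights, with $K=1$, such that the density of $X$ and all the $\alpha_k$ are smooth, (H.1) and (H.2) hold, and one may take $\tau_n=1/n$ in each of the following cases.
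\begin{itemize}
\item[(a)] For $M_n=\bar C_n$, the limiting covariance is not $\Sigma_0$.
\item[(b)] For $M_n=\tilde{\bar C}_n$ with the true margins, the limiting covariance is not $\Sigma_0$.
\item[(c)] For $M_n=\tilde{\bar C}_n$ with certain uniformly consistent margins, $\sqrt n\,\|\hat C_x-C_x\|_2\to\infty$ in probability.
\end{itemize}

\head{Proof.} Let $X$ be standard normal with distribution function $\Phi$. Put $\theta(s)=2\pi\Phi(s)$, so that $\theta(X)$ is uniform on $(0,2\pi)$. With $a=1/120$ and $\varphi_k(u,v)=2\sin(k\pi u)\sin(k\pi v)$ for $k=1,2$, set
\[
C_s(u,v)=uv+2a\cos\theta(s)\,\varphi_1(u,v)+a\cos2\theta(s)\,\varphi_2(u,v).
\]
This function has the boundary values of a copula, and its mixed derivative is at least $1-12\pi^2a>0$. Let it be the distribution function of $(Y_1,Y_2)$ given $X=s$. Then $\bar C(u,v)=uv$, $\lambda_1=2a^2$, $\lambda_2=a^2/2$ and $\lambda_3=0$. Choose $x$ with $\theta(x)=\pi/4$. Then $\alpha_1(x)=\sqrt2\,a$ and $\alpha_2(x)=0$, so (H.1) and (H.2) hold, and
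\[
\zeta=\frac{2\sqrt2}{3a}\,\xi_1\xi_2\,\varphi_2 .
\]

Let $c_i=\cos\theta(X_i)$, with sample mean $\bar c$, and take the least squares weights
\[
w_{ni}(x)=\cos\theta(x)\,\frac{c_i-\bar c}{\sum_j(c_j-\bar c)^2}.
\]
They satisfy $\sum_iw_{ni}(x)=0$ and $\sum_iw_{ni}(x)\xi_{1i}=\alpha_1(x)$. Also $\beta_n=\sum_iw_{ni}(x)\xi_{2i}=O_P(n^{-1/2})$, because $\xi_1$ and $\xi_2$ are bounded and uncorrelated. With $e=\hat\varphi_1-\varphi_1$, it follows that
\[
\hat\alpha_1(x)-\alpha_1(x)=-\tfrac12\alpha_1(x)\|e\|_2^2+\beta_n\langle\varphi_2,e\rangle .
\]
In all three cases below $M_n-\bar C=O_P(n^{-1/3})$. Lemma 4.1 then gives $e=O_P(n^{-1/2})$, and we may take $\tau_n=1/n$.

(a) Theorem 4.1 applies with $\psi=\psi^0$. Since $\E[\xi_1^2\xi_2]=a^3$ and $\langle\zeta,\varphi_1\rangle=0$,
\[
\iint\Sigma_1(\bu,\bv)\varphi_1(\bu)\varphi_2(\bv)\,d\bu\,d\bv=\E[\xi_1\langle\zeta,\varphi_2\rangle]=\frac{2\sqrt2}{3}\,a^2\ne0 .
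\]

(b) By Lemma A.1, Theorem 4.1 applies with $\psi(u,v)=(\mathbb{I}(\varepsilon_1\le u)-u)(\mathbb{I}(\varepsilon_2\le v)-v)$. Both $\Sigma$ and $\Sigma_0$ are continuous. At $\bu=\bv=(\frac12,\frac12)$, where $\varphi_2$ vanishes, $\Sigma=1/16$ whereas $\Sigma_0=3/16$.

(c) Let $\hat F_{1s}=\hat F_{2s}$ be the inverse of $u\mapsto u+n^{-1/6}\operatorname{sign}(s)\,u(1-u)$ on $[0,1]$. These distribution functions are uniformly within $n^{-1/6}$ of the true margins. As $C_{-s}=C_s$, the sign of $X$ is independent of $C_X$. The pseudo-observations are therefore i.i.d., and their distribution function is the copula
\[
B_n=\bar C+n^{-1/3}b,\qquad b(u,v)=u(1-u)v(1-v).
\]
Let $\tilde F_n$ be their empirical distribution function. By \cite{kw}, $\mathbb{P}(\sqrt n\|\tilde F_n-B_n\|_\infty>r)\le\kappa\exp(-\kappa'r^2)$ for all $r>0$, with universal constants $\kappa,\kappa'>0$. Each marginal empirical quantile function is within $\|\tilde F_n-B_n\|_\infty+1/n$ of the identity. Hence
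\[
\|\tilde{\bar C}_n-B_n\|_\infty\le3\|\tilde F_n-B_n\|_\infty+2/n=O_P(n^{-1/2}).
\]
Now \eqref{exp}, with $r_n=n^{-1/3}$, gives $\hat C_x-C_x=n^{-1/3}b+O_P(n^{-1/2})$. \done

Requiring (H.2) at every covariate value does not remove these counterexamples. It holds everywhere in the same model with $K=2$. The weights $\alpha_1(x)\langle C_{X_i}-M_n,\hat\varphi_1\rangle/(n\hat\lambda_1)$ then give $\hat\alpha_k(x)=\alpha_k(x)$ for $k=1,2$, and $\zeta$ is unchanged.

\medskip
The least squares weights above sum to zero. For kernel weights, which sum to one, the condition $\sqrt n\,\tau_n\to0$ of \cite{ds} cannot be met when $\psi=\psi^0$. The expansion \eqref{exp} still gives the limit. Let $\Pi$ be the orthogonal projection on the span of $\varphi_1,\dots,\varphi_K$, and let $S_n=\sum_iw_{ni}(x)C_{X_i}$.

\head{Proposition A.2.} Assume (H.1)--(H.3), and that $\sum_iw_{ni}(x)=1$ with probability tending to one.
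\begin{itemize}
\item[(a)] If $\psi=\psi^0$, the weights are functions of $X_1,\dots,X_n$, and $\sum_i|w_{ni}(x)|=O_P(1)$, then $\hat\alpha_1(x)-\alpha_1(x)$ is not $o_P(n^{-1/2})$.
\item[(b)] If $S_n-C_x=o_P(1)$ and $\sum_iw_{ni}(x)\alpha_k(X_i)-\alpha_k(x)=o_P(n^{-1/2})$ for $k\le K$, then $\sqrt n(\hat C_x-C_x)\stackrel{d}{\longrightarrow}(I-\Pi)\mathbb{W}_x$ in $L^2$.
\end{itemize}

\head{Proof.} (a) Write $\varepsilon=(\varepsilon_1,\varepsilon_2)$ and $g=\int_{\varepsilon_1}^1\int_{\varepsilon_2}^1\varphi_1(u,v)\,dv\,du$. When the weights sum to one,
\[
\hat\alpha_1(x)=\langle S_n-\bar C,\hat\varphi_1\rangle-\langle M_n-\bar C,\hat\varphi_1\rangle .
\]
By Lemma 4.1 and (H.3), there is thus a function $Q_n$ of $X_1,\dots,X_n$ such that
\[
\sqrt n\,(\hat\alpha_1(x)-\alpha_1(x))=Q_n-n^{-1/2}\sum_{i=1}^ng_i+o_P(1).
\]
Suppose that $Q_n-n^{-1/2}\sum_ig_i=o_P(1)$. The same then holds with each $g_i$ replaced by a conditionally independent copy $g_i'$ given $X_i$. Subtracting, we get $n^{-1/2}\sum_i(g_i-g_i')=o_P(1)$, and the central limit theorem forces $g=g'$ almost surely. Hence $g=\E[g\mid X]=\langle C_X,\varphi_1\rangle$.

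But $|g|\le\sqrt{1-\varepsilon_1}$ by the Cauchy-Schwarz inequality, and $\varepsilon_1$ is uniform given $X$. So $\langle C_X,\varphi_1\rangle=0$ almost surely. This is impossible, as its variance is $\lambda_1>0$.

(b) Let $\hat\Pi=\sum_{k\le K}\hat\varphi_k\otimes\hat\varphi_k$. Lemma 4.1 gives $\hat\Pi-\Pi=O_P(n^{-1/2})$. When the weights sum to one, $\hat C_x=M_n+\hat\Pi(S_n-M_n)$, so
\[
\hat\Pi(\hat C_x-C_x)=\Pi(S_n-C_x)+(\hat\Pi-\Pi)(S_n-C_x)=o_P(n^{-1/2}).
\]
Applying $I-\hat\Pi$ to \eqref{exp} removes the sum over $k$ and leaves $(I-\Pi)\,n^{-1}\sum_i(\psi_i+\zeta_i)+o_P(n^{-1/2})$. Add the two parts and apply the central limit theorem. \done

For example, suppose that $s\mapsto C_s\in L^2$ is Lipschitz near $x$ and that the density of $X$ is continuous and positive at $x$. Equal weights on $\{i:|X_i-x|\le h_n\}$, with $nh_n\to\infty$ and $nh_n^2\to0$, give $S_n-C_x=O_P(h_n)=o_P(n^{-1/2})$. Part (b) then applies.

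\medskip
Finally, under relation (22) of \cite{ds}, the proof of Section 4 also works in the uniform norm. Passing to this norm through the eigenvalue equation is the idea used in \cite{hw}. We need a special case of the Jain-Marcus theorem \cite{jm}: i.i.d.\ random functions on a cube, with a fixed bound and a fixed Lipschitz constant, satisfy the central limit theorem in the uniform norm.

\head{Proposition A.3.} Assume (H.1), (H.2), $\sqrt n\,\tau_n\to0$ and $\sqrt n\,\|M_n-\bar C_n\|_\infty=o_P(1)$. Then the convergence in Theorem 4.1 holds in $\ell^\infty([0,1]^2)$, with $\psi=\psi^0$, and in particular at every point $(u,v)$.

\head{Proof.} We work on the event $\hat\lambda_K>0$, whose probability tends to one. The formulas
\[
\varphi_k=\frac{\Gamma\varphi_k}{\lambda_k},\qquad
\hat\varphi_k=\frac{\hat\Gamma\hat\varphi_k}{\hat\lambda_k},\qquad
R_kf=\frac{f-\langle f,\varphi_k\rangle\varphi_k+\Gamma R_kf}{\lambda_k}
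\]
hold in $L^2$, and their right-hand sides define values at every point for bounded $f$. With these values, \eqref{res} and \eqref{key} hold pointwise. The kernels of $\Gamma$ and $\hat\Gamma$ are bounded by one, so $R_k$ is bounded for $\|\cdot\|_\infty$ and $\|\hat\varphi_k\|_\infty\le1/\hat\lambda_k=O_P(1)$.

Donsker's theorem gives $\|M_n-\bar C\|_\infty=O_P(n^{-1/2})$. The Jain-Marcus theorem applies to $D(\bu)$ and to $D(\bu)D(\bv)$. So \eqref{ops} holds with $r_n=n^{-1/2}$ for the uniform norm of the kernels, which dominates the operator norm on bounded functions. Identity \eqref{key} now gives first $\|e\|_\infty=O_P(n^{-1/2})$, and then Lemma 4.1 with a uniform remainder. Hence, uniformly on $[0,1]^2$,
\[
\sqrt n\,(\hat C_x-C_x)=\mathbb{G}_n+\sum_{k=1}^K\alpha_k(x)R_k\sqrt n\,(\Gamma_n-\Gamma)\varphi_k+o_P(1).
\]
The first term is asymptotically tight by Donsker's theorem. So is the second, as a continuous linear image of the kernel of $\sqrt n(\Gamma_n-\Gamma)$. Their sum is $n^{-1/2}\sum_i(\psi^0_i+\zeta_i)$, whose finite-dimensional distributions converge by the central limit theorem. \done

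\begin{thebibliography}{99}

\bibitem{bsv} B\"ucher, A., Segers, J. and Volgushev, S., When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. \textit{Annals of Statistics}, 2014, vol.~42, pp.~1598--1634.

\bibitem{dpr} Dauxois, J., Pousse, A. and Romain, Y., Asymptotic theory for the principal component analysis of a vector random function: some applications to statistical inference. \textit{Journal of Multivariate Analysis}, 1982, vol.~12, pp.~136--154.

\bibitem{ds} Djaloud, T.~S. and Seck, C.~T., A functional principal component analysis approach to conditional copula estimation. arXiv:2407.19596, 2024.

\bibitem{frw} Fermanian, J.-D., Radulovi\'c, D. and Wegkamp, M., Weak convergence of empirical copula processes. \textit{Bernoulli}, 2004, vol.~10, pp.~847--860.

\bibitem{gov} Gijbels, I., Omelka, M. and Veraverbeke, N., Partial and average copulas and association measures. \textit{Electronic Journal of Statistics}, 2015, vol.~9, pp.~2420--2474.

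\bibitem{gvo} Gijbels, I., Veraverbeke, N. and Omelka, M., Conditional copulas, association measures and their applications. \textit{Computational Statistics \& Data Analysis}, 2011, vol.~55, pp.~1919--1932.

\bibitem{hw} Holzmann, H. and Wilk, K., Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931, 2026.

\bibitem{he} Hsing, T. and Eubank, R., \textit{Theoretical Foundations of Functional Data Analysis, with an Introduction to Linear Operators}. Wiley, 2015.

\bibitem{jm} Jain, N.~C. and Marcus, M.~B., Central limit theorems for $C(S)$-valued random variables. \textit{Journal of Functional Analysis}, 1975, vol.~19, pp.~216--231.

\bibitem{kato} Kato, T., \textit{Perturbation Theory for Linear Operators}. Springer, 1966.

\bibitem{kw} Kiefer, J. and Wolfowitz, J., On the deviations of the empiric distribution function of vector chance variables. \textit{Transactions of the American Mathematical Society}, 1958, vol.~87, pp.~173--186.

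\bibitem{kr} Kokoszka, P. and Reimherr, M., Asymptotic normality of the principal components of functional time series. \textit{Stochastic Processes and their Applications}, 2013, vol.~123, pp.~1546--1562.

\bibitem{ks} Kurz, M.~S. and Spanhel, F., Testing the simplifying assumption in high-dimensional vine copulas. arXiv:1706.02338, 2017.

\bibitem{patton} Patton, A.~J., Modelling asymmetric exchange rate dependence. \textit{International Economic Review}, 2006, vol.~47, pp.~527--556.

\bibitem{ps} Portier, F. and Segers, J., On the weak convergence of the empirical conditional copula under a simplifying assumption. \textit{Journal of Multivariate Analysis}, 2018, vol.~166, pp.~160--181.

\bibitem{vw} van der Vaart, A.~W. and Wellner, J.~A., \textit{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{vog} Veraverbeke, N., Omelka, M. and Gijbels, I., Estimation of a conditional copula and association measures. \textit{Scandinavian Journal of Statistics}, 2011, vol.~38, pp.~766--780.

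\end{thebibliography}
\end{document}
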